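# Learning Fractional-Order Dynamics without Stability at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order systems describe processes whose next state depends on the whole past through a power-law kernel. We study their identification from one trajectory of length $t$ in dimension $n$. The existing guarantee requires stability and a separation gap, and its error bound grows polynomially in $n$ and in the inverse failure probability $1/\delta$. We introduce *Fractional-Order Two-Sided regression (FO-TS)*, which regresses each state on both its past and its future. For every system matrix, including explosive ones, FO-TS recovers the orders at rate $\sqrt{\log(n/\delta)/t}$ and the matrix at rate $\sqrt{(n+\log(1/\delta))/t}$, up to terms of order $t^{-1}\log^2t$. The bounds depend on the matrix only through its norm. We prove matching lower bounds, which hold already for stable systems.

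## 1 Introduction

Slowly decaying correlations are common in physiological, climatic and financial data. A compact model for them is the fractional-order linear time-invariant (FOLTI) system
$$\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s ,$$
in which each coordinate is differenced to its own order $\alpha_i$.

Zhang et al. [1] gave the first non-asymptotic guarantee for learning both $\boldsymbol\alpha$ and $A$ from one trajectory. Their estimator, FO-GS, combines a grid search with ordinary least squares (OLS). Their main theorem bounds the error in $\boldsymbol\alpha$ by $\mathrm{poly}(n,1/\delta)\,t^{-1/2}$, up to a logarithm of the grid size. It assumes stability, a positive separation gap, excitation and localization conditions, and a trajectory length proportional to the inverse fourth power of the smallest order. They leave open how to relax stability and how to improve the dependence on the orders.

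Stability excludes even fractionally integrated noise ($A=0$), the basic long-memory model. There are two obstacles to removing it. First, OLS can be inconsistent for explosive systems even when the orders are known [8, 9, 10]. Second, an explosive state is exponentially large, so a small error from rounding an order or truncating the memory can overwhelm the noise.

**Our contributions.**

- We give an estimator whose guarantee holds for **every** matrix $A$, with no stability, gap, excitation or localization assumption (Theorems 1 and 2).
- In the leading term of the error in $\boldsymbol\alpha$, we replace $\mathrm{poly}(n,1/\delta)$ by $\sqrt{\log(n/\delta)}$ and remove the logarithm of the grid size. This is also an improvement for stable systems.
- We show that the leading terms for $\boldsymbol\alpha$ and $A$ are minimax optimal in $n$, $t$ and $\delta$ (Theorem 3).

## 2 Related Work

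**Single-trajectory learning of ordinary LTI systems.** Finite-sample bounds for OLS are known for stable and marginally stable systems [4, 5], and instance-optimal bounds for stable systems appear in [6]. The bounds for explosive systems in [7, 8] require every explosive eigenvalue to have geometric multiplicity one. Without this condition OLS is inconsistent [8, 9]. Phillips and Magdalinos [10] restore consistency for common explosive roots by using future states as instruments, and their analysis is asymptotic.

**Identification of fractional-order systems.** Earlier methods use designed experiments [3] or truncate the memory [2]. The closest work, and the strongest guarantee we know for this problem, is [1]. We adopt its model and its coordinate-wise grid search. For the different class of fractionally integrated time series, see the survey [16] and the non-asymptotic semiparametric bounds in [17].

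**Two-sided regression.** Regressing on past and future, and conditioning on alternate observations, are old ideas for Markov processes and fields. They appear in Ogawara [11] and Besag [13], and Dufour and Torrès [12] use them for exact tests in possibly nonstationary autoregressions. Our first step is a form of nodewise regression [14], and our second is the debiasing formula of Janková and van de Geer [15]. What we add is an analysis that needs neither a Markov property nor an upper bound on the covariance (Lemmas 1 and 2), and a global identifiability bound (Lemma 4).

## 3 Preliminaries and Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

### 3.1 Grünwald–Letnikov Difference Operator

For $\alpha\in[0,1]$, define $\psi(\alpha,k)$ by $(1-z)^\alpha=\sum_{k\ge0}\psi(\alpha,k)z^k$. For $k\ge1$ these coefficients satisfy
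$$|\psi(\alpha,k+1)|\le|\psi(\alpha,k)|\le\frac{\alpha}{k},\qquad \sum_{k\ge1}|\psi(\alpha,k)|\le1. \tag{1}$$
Set $\Psi(\boldsymbol\alpha,k)=\operatorname{diag}(\psi(\alpha_i,k))$ and $\Delta^{\boldsymbol\alpha}x_s=\sum_{k=0}^s\Psi(\boldsymbol\alpha,k)x_{s-k}$. We also use
$$\chi(\alpha,k)=\sum_{j\ge0}\psi(\alpha,j)\psi(\alpha,j+k).$$

### 3.2 FOLTI System Identification

As in [1], the data follow
$$\Delta^{\boldsymbol\alpha_\star}x_{s+1}=A_\star x_s+\eta_s,\qquad x_0=0,\qquad \eta_s\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I_n).$$
Here $\boldsymbol\alpha_\star\in[0,1]^n$ and $A_\star=(A_{ij})\in\mathbb R^{n\times n}$. Let
$$P(z)=\operatorname{diag}\big((1-z)^{\alpha_{i,\star}}\big)-zA_\star .$$
The system is *stable* if $\det P(z)\ne0$ for $|z|\le1$, which is Assumption 1 of [1]. We call it *non-explosive* if $\det P(z)\neq0$ for $|z|<1$.

Let $x^{(i)}\in\mathbb R^t$ collect coordinate $i$ of $x_1,\dots,x_t$, and stack these vectors into $x\in\mathbb R^{nt}$. Stack $\eta_0,\dots,\eta_{t-1}$ in the same way. Let $S$ be the $t\times t$ down-shift matrix and $D_i=(I-S)^{\alpha_{i,\star}}$. The dynamics become
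$$Tx=\eta,\qquad T=\operatorname{diag}(D_1,\dots,D_n)-A_\star\otimes S .$$
When indices are ordered by time, $T$ is unit lower triangular. By (1),
$$\|T\|\le\kappa_\star:=2+\|A_\star\| .$$
The *gain* $\mathcal G_t:=\|T^{-1}\|\ge1$ is bounded in $t$ for a stable system, but can grow exponentially in general.

The precision matrix of $x$ is $H/\sigma^2$, where $H=T^\top T$ has $t\times t$ blocks
$$H_{ij}=\mathbf 1_{i=j}D_i^\top D_i-A_{ij}D_i^\top S-A_{ji}S^\top D_j+(A_\star^\top A_\star)_{ij}S^\top S. \tag{2}$$
For $k\ge1$, define the $n\times n$ *lag matrices*
$$H^{[k]}=\operatorname{diag}\big(\chi(\alpha_{i,\star},k)\big)-\mathbf 1_{k=1}A_\star-A_\star^\top\Psi(\boldsymbol\alpha_\star,k+1). \tag{3}$$
Since $\langle S^j,S^k\rangle=\mathbf 1_{j=k}(t-k)_+$, equations (1) and (2) give
$$\big|\langle H_{ij},S^k\rangle-tH^{[k]}_{ij}\big|\le2+|A_{ij}|+|A_{ji}|\le2\kappa_\star. \tag{4}$$

**Problem statement:** Estimate $\boldsymbol\alpha_\star$ and $A_\star$ from $x$, with error bounds that do not deteriorate as $\mathcal G_t$ grows.

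## 4 Main Results

Section 4.1 describes the estimator, and Section 4.2 states its guarantees.

### 4.1 FO-TS

The covariance of $x$ can be exponentially large, but its precision matrix is always bounded. FO-TS therefore estimates the lag matrices and then solves (3) for the parameters.

Fix a bound $\kappa\ge\kappa_\star$. Call an integer $K$ *admissible* if
$$K\ge20\min\{\,n\log(\kappa t),\ \log(t\mathcal G_t)\,\}.$$
The default choice $K=\lceil20n\log(\kappa t)\rceil$ is always admissible. Put
$$L=\log(I-S)=-\sum_{k\ge1}S^k/k,\qquad \mathcal P=\operatorname{span}\{I,L,\dots,L^{K-1}\}.$$

Write a $t\times nt$ matrix in square blocks as $B=[B_{(1)}\cdots B_{(n)}]$. Guided by (2), let $\mathcal B_i$ be the linear space spanned by the matrices having a single nonzero block of one of these forms:

- $Q^\top S$, $S^\top Q$ or $S^\top S$ in any position, with $Q\in\mathcal P$;
- $Q^\top Q'$ in position $i$, with $Q,Q'\in\mathcal P$.

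Its dimension is at most
$$d:=n(2K+1)+K^2 .$$

Let $[\underline\alpha_i,\bar\alpha_i]\subset[0,1]$ be a search interval containing $\alpha_{i,\star}$. Let $\mathcal A_i$ be a finite grid in this interval that comes within $\epsilon$ of each of its points.

**Algorithm 1 (FO-TS).** The inputs are $x$, $\kappa$, $K$, the grids, and optionally a noise level $\hat\sigma$.

1. *Two-sided regression.* For each $i$, compute
$$\hat B_i\in\arg\min\big\{\|Bx\|^2:\ B\in\mathcal B_i,\ \operatorname{tr}B_{(i)}=t,\ \|B\|\le2\kappa^2\big\}.$$
Set $\hat\tau_i=\|\hat B_ix\|^2/t$ and $\Theta_i=\hat B_i/\hat\tau_i$, with blocks $\Theta_{ij}$.

2. *Debiasing.* For $1\le k\le K$, set
$$\hat J^{[k]}_{ij}=\frac1t\Big(\langle\Theta_{ij}+\Theta_{ji}^\top,S^k\rangle-\langle\Theta_ix,S^k\Theta_jx\rangle\Big).$$

3. *Orders.* For each $i$, let $(\hat\alpha_i,\hat a_i,\hat v_i)$ minimize
$$\sum_{k=2}^Kk^{-4}\Big(\hat J^{[k]}_{ii}-v\big[\chi(\beta,k)-a\,\psi(\beta,k+1)\big]\Big)^2$$
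over $\beta\in\mathcal A_i$, $|a|\le\kappa$ and $v$. If $\hat\sigma$ was supplied, fix $v=\hat\sigma^{-2}$. Otherwise let $v\ge0$ vary, and afterwards set $\hat\sigma^2=1/\hat v_1$.

4. *Matrix.* Solve
$$\hat A+\hat A^\top\Psi(\hat{\boldsymbol\alpha},2)=\operatorname{diag}\big(\chi(\hat\alpha_i,1)\big)-\hat\sigma^2\hat J^{[1]} .$$

Step 1 is a convex program in at most $d$ variables. For each grid point, Step 3 is a convex least-squares problem in $(v,va)$. Step 4 has a unique solution because $|\psi(\alpha,2)|\le1/8$. If a division by zero occurs, the output is arbitrary.

### 4.2 Theoretical Guarantees

We treat three settings, which differ in how the noise level is handled.

- **(a) Any $A_\star$, known $\sigma$.** Supply $\hat\sigma=\sigma$.
- **(b) Non-explosive system, unknown $\sigma$.** Supply
$$\hat\sigma^2=\min_{\beta\in[0,1],\ \|a\|\le\kappa}\ \frac1t\sum_{s=0}^{t-1}\big(\Delta^\beta x^{(1)}_{s+1}-a^\top x_s\big)^2. \tag{5}$$
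- **(c) Any $A_\star$, unknown $\sigma$, and $\boldsymbol\alpha_\star\in(0,1)^n$.** Supply no noise level.

In (a) and (b), put $\nu=1-\max_i(\bar\alpha_i-\underline\alpha_i)$ and $\omega=1$. In (c), put $\nu=1$ and $\omega=\min_i\alpha_{i,\star}(1-\alpha_{i,\star})$. Every system covered by [1] falls under both (b) and (c).

**Theorem 1.** *Let $\delta\in(0,1/2)$, let $K$ be admissible, and define*
$$\ell=\log\frac{2n}{\delta},\qquad r_t=\kappa_\star^2\sqrt{\frac{\ell}{t}}+\kappa^8\,\frac{d+\ell}{t}+\kappa_\star\epsilon .$$
*In each of the settings (a)–(c), if $\kappa r_t\le c\,\nu\omega^2$, then with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\le C\,r_t/\omega .$$

The proof is in Appendix A. To interpret the bound, fix $\kappa,\nu,\omega$, take $\epsilon\le t^{-1/2}$, and use the default $K$. Then, for every system matrix with $\|A_\star\|\le\kappa-2$,
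$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\lesssim\sqrt{\frac{\log(n/\delta)}{t}}+\frac{n^2\log^2t}{t}.$$
In comparison, the explicit form of the bound for stable systems [1, Theorem 3] is at least of order $n^{5/2}/(\delta\sqrt t)$ when its other system constants are held fixed.

If $\mathcal G_t$ is at most polynomial in $t$, then $K\asymp\log t$ is admissible and our second term improves to $(n+\log t)\log t/t$. The input $\kappa$ enters $r_t$ only through the second term. One may therefore take $\kappa=\log t$ and obtain the same leading term for large $t$ without knowing $\|A_\star\|$.

**Theorem 2.** *Under the conditions of Theorem 1, and on the same event,*
$$\|\hat A-A_\star\|\le C\left(\kappa_\star^2\sqrt{\frac{n+\ell}{t}}+\kappa^8\,\frac{n(d+\ell)}{t}+\frac{\kappa_\star r_t}{\omega^2}\right).$$

The proof is in Appendix B. Taking every search interval to be $\{1\}$, setting (a) covers all ordinary LTI systems with isotropic Gaussian noise. This includes $x_{s+1}=2x_s+\eta_s$ in dimension $n\ge2$. For that system FO-GS reduces to OLS, which is inconsistent [9, 10], so a change of estimator is necessary.

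The leading terms cannot be improved. Let $\mathcal C$ be the class of stable systems with $\boldsymbol\alpha_\star\in[1/4,3/4]^n$, $\|A_\star\|\le1$, $\sigma=1$ and $\sup_{|z|\le1}\|P(z)^{-1}\|\le4$.

**Theorem 3.** *Let $\delta\le1/4$ and $t\ge n+\log(1/\delta)$. For any estimator, each of the events*
$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\ge c\sqrt{\frac{\log(n/\delta)}{t}},\qquad \|\hat A-A_\star\|\ge c\sqrt{\frac{n+\log(1/\delta)}{t}}$$
*has probability greater than $\delta$ under some system in $\mathcal C$.*

The proof is in Appendix C.

**Remark (small orders).** In (a) and (b), small orders carry no penalty. For example, the guarantee is uniform over the search interval $[0,0.9]$. The parameter $\nu$ appears because the scalar systems $(\alpha,a)=(0,a)$ and $(1,a-1)$ coincide. For the interval $[\nu,1]$, fixed $\kappa$ and a fine grid, our condition reads $t\gtrsim\ell/\nu^2+d/\nu$, whereas [1] has a factor $\nu^{-4}$. Appendix C shows that $t\gtrsim\nu^{-2}\log(1/\delta)$ is necessary.

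## 5 Proof Outline

We first estimate the lag matrices and then invert (3). Rescaling $x$ and $\hat\sigma$ together does not change the estimates, so from now on $\sigma=1$. Put
$$g=Hx=T^\top\eta ,$$
with blocks $g^{(i)}\in\mathbb R^t$.

### 5.1 Proof of Theorem 1: bounding the error of $\boldsymbol\alpha_\star$

**Linearizing the model.** The space $\mathcal B_i$ need not contain the $i$-th block row of $H$. Approximating that row in norm is not enough, because the error is multiplied by $x$. We need an approximation whose error factors through $T$.

**Lemma 1.** *Let $t\ge3$ and let $K$ be admissible. There are deterministic $\tilde D_1,\dots,\tilde D_n\in\mathcal P$ such that*
$$\tilde T:=\operatorname{diag}(\tilde D_i)-A_\star\otimes S=(I+E)T,\qquad\|E\|\le t^{-5}.$$
*Moreover, every non-explosive system satisfies $\log\mathcal G_t\le Cn\log^2(\kappa t)$.*

In the variable $u=\log(1-z)$, the function $\det P$ is entire and has only $O(n\log(\kappa t))$ relevant zeros. Interpolating $e^{\alpha u}$ at these zeros cancels the explosive modes exactly. The algorithm does not need to know where the zeros are. See Appendix A.1.

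**Controlling the in-sample error.** The identity $\mathbb E[xg^\top]=I$ holds for every system. The next lemma is a uniform empirical version of it.

**Lemma 2.** *Let $\mathcal V$ be a fixed linear space of $t\times nt$ matrices, let $N\ge\max(1,\dim\mathcal V)$, and fix $j\in[n]$. With probability at least $1-10e^{-N}$, every $B\in\mathcal V$ satisfies*
$$\big|\langle g^{(j)},Bx\rangle-\operatorname{tr}B_{(j)}\big|\le C\kappa^2\sqrt N\,\|Bx\|+C\kappa N\|B\| .$$

Unlike a self-normalized martingale bound, this inequality has no log-determinant term. See Appendix A.2.

Together, the two lemmas control Steps 1 and 2. For a sequence $b=(b_k)$, write $\|b\|_*^2=\sum_{k=2}^Kk^{-4}b_k^2$.

**Lemma 3.** *Let $K$ be admissible and $t\ge C\kappa^6(d+\ell)$. With probability at least $1-\delta/2$,*
$$\max_i\big\|(\hat J^{[k]}_{ii}-H^{[k]}_{ii})_k\big\|_*\le C\Big(\kappa_\star^2\sqrt{\tfrac{\ell}{t}}+\kappa^8\tfrac{d+\ell}{t}\Big),$$
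$$\|\hat J^{[1]}-H^{[1]}\|\le C\Big(\kappa_\star^2\sqrt{\tfrac{n+\ell}{t}}+\kappa^8\tfrac{n(d+\ell)}{t}\Big).$$

See Appendix A.3.

**Global identifiability.** Let $\varsigma(\alpha)=\sin(\pi\alpha)/\pi$, which is at least $\alpha(1-\alpha)$ on $[0,1]$. For $0<\alpha<1$ and $k\ge1$, the beta integral and the reflection formula give
$$\psi(\alpha,k)=-\varsigma(\alpha)\int_0^1y^{k-1-\alpha}(1-y)^{\alpha}dy,\qquad \chi(\alpha,k)=-\varsigma(\alpha)\int_0^1y^{k-1-\alpha}(1-y)^{2\alpha}dy. \tag{6}$$
The second formula follows by inserting the first into the definition of $\chi$ and summing the binomial series. For $k\ge2$, both also hold at $\alpha\in\{0,1\}$.

For $w\in\mathbb R^2$, define the sequence $\Phi(\alpha)w$, indexed by $k\ge2$, by
$$(\Phi(\alpha)w)_k=\int_0^1y^{k-1}\,y^{-\alpha}F_{\alpha,w}(y)\,dy,\qquad F_{\alpha,w}(y)=w_1(1-y)^{2\alpha}+w_2\,y(1-y)^\alpha .$$
The entries of $\Phi$, and their first two derivatives in $\alpha$, are bounded uniformly over $k\geq2$ and $\alpha\in[0,1]$. By (6), the sequence fitted in Step 3 is
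$$\big(v[\chi(\beta,k)-a\psi(\beta,k+1)]\big)_k=-\Phi(\beta)\,v\varsigma(\beta)(1,-a)^\top. \tag{7}$$

**Lemma 4.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $\alpha,\beta\in[0,1]$, $|w_2|\le\kappa|w_1|$ and $|w_2'|\le\kappa|w_1'|$. Put $\mathcal E=\|\Phi(\alpha)w-\Phi(\beta)w'\|_*$.*

1. *If $|\alpha-\beta|\le1/2$, then $\|w-w'\|+|\alpha-\beta|\,\|w\|\le C\mathcal E$.*
2. *If $|\alpha-\beta|>1/2$, then $\|w\|+\|w'\|\le C\kappa\mathcal E$.*

This lemma replaces the separation-gap assumption. It is proved in Appendix A.4, and Appendix A.5 combines it with Lemma 3 to obtain Theorem 1.

### 5.2 Proof of Theorem 2: bounding the error of $A_\star$

Step 4 is the empirical version of (3) at $k=1$, and the linear map on its left side has an inverse of norm at most $8/7$. The error in $\hat A$ is therefore controlled by the errors in $\hat J^{[1]}$, $\hat{\boldsymbol\alpha}$ and $\hat\sigma$. Appendix B bounds the three contributions.

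## 6 Conclusion

FOLTI systems can be identified from a single trajectory at the minimax rate without any stability assumption. The method estimates the precision matrix of the trajectory, which stays bounded however fast the state grows, and recovers the parameters from its lags.

**Limitations and future work.** Our guarantees concern FO-TS, which is more expensive than FO-GS, and we have not tested it numerically. We do not claim that the second-order terms, the powers of $\kappa$ and $\kappa_\star$, or the dependence on $\omega$ in setting (c) are optimal. The absolute constants in Lemma 4 come from compactness and are not computed. The analysis assumes isotropic Gaussian noise and exact arithmetic. Other noise laws, and instance-optimal bounds in the sense of [6], remain open.

## Appendix A. Proof of Theorem 1

We use two standard tools. The first is the Hanson–Wright inequality [18]. For a standard Gaussian vector $\zeta$, a fixed square matrix $R$ and a level $p>0$,
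$$\Pr\Big(|\zeta^\top R\zeta-\operatorname{tr}R|>C\sqrt p\,\|R\|_F+Cp\|R\|\Big)\le2e^{-p}. \tag{8}$$

The second is the net argument. The unit sphere of a normed space of dimension at most $N$ has a $1/4$-net with at most $9^N$ points. The norm of a linear or bilinear form is at most twice its largest absolute value on such a net.

### A.1 Proof of Lemma 1

The map $F(z)=\sum_kF_kz^k\mapsto F[S]:=\sum_{k<t}F_k\otimes S^k$ respects products of matrix power series, and $P[S]=T$. If $F$ is analytic near the disc $\mathbb D_t=\{|z|\le1-1/t\}$, Cauchy's estimates give
$$\|F[S]\|\le et\sup_{\mathbb D_t}\|F\|. \tag{9}$$
On $\mathbb D_t$, the variable $u=\log(1-z)$ satisfies $|u|\le\rho:=\log t$. We take $\tilde D_i=p_i(L)$ for real polynomials $p_i$ of degree less than $K$. Admissibility implies $K\ge20\rho$, so
$$(2\rho)^K/K!\le(2e\rho/K)^K\le e^{-K}.$$

**Case 1: $K\ge20\log(t\mathcal G_t)$.** Let $p_i$ be the Taylor polynomial of $e^{\alpha_{i,\star}u}$. Its error on $|u|\le\rho$ is at most $te^{-K}$. By (9), $E=(\tilde T-T)T^{-1}$ has norm at most $et^2e^{-K}\mathcal G_t\le t^{-5}$.

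**Case 2: $K\ge20n\log(\kappa t)$.** As a function of $u$,
$$P=\operatorname{diag}(e^{\alpha_{i,\star}u})-(1-e^u)A_\star$$
is entire, with $\|P\|\le\kappa e^{|u|}$. Let $q(u)=\det P$ and $\Lambda=4n\log(\kappa t)$. Then $q(0)=1$. On $|u|\le4\rho$, both $|q|$ and $\|\operatorname{adj}P\|\le\|P\|^{n-1}$ are at most $e^\Lambda$.

Let $u_1,\dots,u_m$ be the zeros of $q$ in $|u|\le2\rho$, with multiplicity. Jensen's formula gives $m\le\Lambda/\log2$. Factor
$$q=Wq_0,\qquad W(u)=\prod_{l=1}^m\frac{u-u_l}{2\rho}.$$
We have $|W|\ge1$ on $|u|=4\rho$, so $|q_0|\le e^\Lambda$ inside that circle. Also $|q_0(0)|\ge1$. Thus $\Lambda-\log|q_0|$ is nonnegative and harmonic on $|u|<2\rho$, and is at most $\Lambda$ at the origin. Harnack's inequality bounds it by $3\Lambda$ on $|u|\le\rho$. Hence
$$|q_0(u)|\ge e^{-2\Lambda}\qquad(|u|\le\rho). \tag{10}$$

Since $m<K$, we can let $p_i$ be the Hermite interpolant of $e^{\alpha_{i,\star}u}$ at $u_1,\dots,u_m$ and $K-m$ copies of $0$. The nodes are symmetric under conjugation, so $p_i$ is real. The interpolation error equals $u^{K-m}\prod_l(u-u_l)$ times a divided difference of order $K$. For $|u|\le\rho$, the Hermite–Genocchi formula bounds that divided difference by $e^{2\rho}/K!$.

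It follows that $(p_i-e^{\alpha_{i,\star}u})/q$ is analytic on $|u|<2\rho$. By (10), it is at most $t^2e^{2\Lambda-K}$ in modulus on $|u|\le\rho$. Define
$$F=\operatorname{diag}\Big(\frac{p_i(u)-e^{\alpha_{i,\star}u}}{q(u)}\Big)\operatorname{adj}P ,$$
viewed as a function of $z$. Then $FP=\operatorname{diag}(p_i(u)-e^{\alpha_{i,\star}u})$, so $E=F[S]$ satisfies $ET=\tilde T-T$. By (9),
$$\|E\|\le et^3e^{3\Lambda-K}\le et^3(\kappa t)^{-8}\le t^{-5}.$$

**The gain of a non-explosive system.** The factorization of $q$ and the bound (10) do not depend on $K$. Let $z\in\mathbb D_t$ and $u=\log(1-z)$.

Suppose $|u-u_l|<1/(4t)$ for some $l$. Then $z_l=1-e^{u_l}$ satisfies $|z_l-z|<1/t$, so $|z_l|<1$. Moreover $|\operatorname{Im}u_l|<\pi$, so $u_l$ is the principal logarithm of $1-z_l$. This gives $\det P(z_l)=0$, a contradiction.

Therefore $|W(u)|\ge(8t\rho)^{-m}$. Applying (9) to $P^{-1}=\operatorname{adj}P/q$ gives $\mathcal G_t\le et\,e^{3\Lambda}(8t\rho)^m$, and the claim follows. ∎

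### A.2 Proof of Lemma 2

Both steps condition on the possibly huge part of $x$. Its image under $\mathcal V$ has dimension at most $N$, and we project that image out.

**Step 1: lower isometry.** We show that, with probability at least $1-2e^{-N}$,
$$\|B\|_F\le C\kappa\|Bx\|+C\sqrt N\|B\|\qquad\text{for all }B\in\mathcal V. \tag{11}$$

Since $\operatorname{Cov}(x)=H^{-1}\succeq\kappa^{-2}I$, we may realize $x=\bar x+\zeta/\kappa$ with $\zeta$ standard Gaussian and independent of $\bar x$. Condition on $\bar x$. Let $\Pi$ be the orthogonal projector onto $\{B\bar x:B\in\mathcal V\}$, and put $B^\perp=(I-\Pi)B$. Since $\Pi$ has rank at most $N$,
$$\kappa\|Bx\|\ge\|B^\perp\zeta\|,\qquad\|B^\perp\|_F^2\ge\|B\|_F^2-N\|B\|^2 .$$

Give $\mathcal V$ the norm $\|B\|_F+\lambda\sqrt N\|B\|$, where $\lambda\ge1$. Consider the bilinear form
$$f(B,B')=\langle B^\perp\zeta,B'^\perp\zeta\rangle-\langle B^\perp,B'^\perp\rangle .$$
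For unit $B,B'$, the matrix $R=(B^\perp)^\top B'^\perp$ has $\|R\|_F\le1/(\lambda\sqrt N)$ and $\|R\|\le1/(\lambda^2N)$. Apply (8) at level $6N$ to all pairs in a net. With probability at least $1-2e^{-N}$, the form $f$ has norm at most $C/\lambda$.

Choose the absolute constant $\lambda$ so that $C/\lambda\le1/4$. Then
$$\|B^\perp\zeta\|^2\ge\tfrac12\|B\|_F^2-(1+\lambda^2/2)N\|B\|^2,$$
which proves (11).

**Step 2: splitting by parity.** Let $\Omega$ be the set of odd times or the set of even times. Let $U_0$ have columns $e_s\in\mathbb R^t$ for $s\in\Omega$, and put
$$U=e_j\otimes U_0,\qquad M=U^\top HU,\qquad \xi=U^\top g .$$
Odd powers of $S$ change parity, so (1) gives
$$\|U^\top TU-I\|\le\sum_{k\ge1}|\psi(\alpha_{j,\star},2k)|\le\tfrac12 .$$
Hence $\|TUb\|\ge\|b\|/2$ for every $b$, and $\frac14I\preceq M\preceq\kappa^2I$.

We have $\operatorname{Cov}(\xi)=M$ and $\operatorname{Cov}(x,\xi)=U$. Therefore $\bar x:=x-UM^{-1}\xi$ is independent of $\xi$. Condition on this new $\bar x$, and write $\xi=M^{1/2}\zeta$ with $\zeta$ standard Gaussian. Put $B_\Omega=U_0^\top B$, and let $\Pi$ project onto $\{B_\Omega\bar x:B\in\mathcal V\}$. With
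$$R_B=M^{1/2}(I-\Pi)B_\Omega UM^{-1/2},$$
we obtain the exact decomposition
$$\langle\xi,B_\Omega x\rangle-\operatorname{tr}(B_\Omega U)=\langle\Pi\xi,B_\Omega x\rangle+\big(\zeta^\top R_B\zeta-\operatorname{tr}R_B\big)-\operatorname{tr}(\Pi B_\Omega U). \tag{12}$$

We bound the absolute values of the three terms.

- By (8), $\|\Pi\xi\|\le C\kappa\sqrt N$ except with probability $2e^{-N}$. The first term is then at most $C\kappa\sqrt N\|Bx\|$.
- The second term is linear in $B$, with $\|R_B\|_F\le2\kappa\|B\|_F$ and $\|R_B\|\le2\kappa\|B\|$. Apply (8) at level $4N$ on a net for the norm $\sqrt N\|B\|_F+N\|B\|$. Except with probability $2e^{-N}$, the term is at most $C\kappa(\sqrt N\|B\|_F+N\|B\|)$ for all $B\in\mathcal V$.
- The third term is at most $N\|B\|$.

Summed over the two parities, the left side of (12) equals $\langle g^{(j)},Bx\rangle-\operatorname{tr}B_{(j)}$. Using (11) to eliminate $\|B\|_F$ finishes the proof. ∎

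### A.3 Proof of Lemma 3

Let $H_i$ be block row $i$ of $H$, so that $H_ix=g^{(i)}$. Put $h_i=\operatorname{tr}(H_{ii})/t$. Since $T$ has unit diagonal, $1\le h_i\le\kappa^2$. Set $\mathcal V_i=\mathcal B_i+\mathbb RH_i$ and $N=10(d+\ell)$.

**Step 1: the good event.** For $0\le k\le K$, define
$$Y^{[k]}_{ij}=\frac1t\Big(\langle g^{(i)},S^kg^{(j)}\rangle-\langle H_{ij},S^k\rangle\Big).$$
For unit vectors $a,b\in\mathbb R^n$, the variable $a^\top Y^{[k]}b$ is the centered quadratic form in $\eta$ with matrix $T(ab^\top\otimes S^k)T^\top/t$. This matrix has operator norm at most $\kappa_\star^2/t$ and Frobenius norm at most $\kappa_\star^2/\sqrt t$.

Each of the following statements fails with probability at most $\delta/8$.

- **(E1)** $|Y^{[k]}_{ii}|\le C(k+1)\kappa_\star^2\sqrt{\ell/t}$ for all $i$ and $k$. Use (8) at level $4(k+1)\ell$ and a union bound.
- **(E2)** $\|Y^{[1]}\|\le C\kappa_\star^2\sqrt{(n+\ell)/t}$. Use (8) at level $6(n+\ell)$ on a net.
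- **(E3)** $\|\eta\|\le2t$. Use (8) at level $4\ell$.
- **(E4)** The conclusion of Lemma 2 holds for all the spaces $S^k\mathcal V_i$ and $(S^\top)^k\mathcal V_i$ with $0\le k\le K$, and for all $j$. This takes at most $(2K+1)n^2\le d^2$ applications of the lemma.

We work on the intersection of these events. By (E1) at $k=0$, we have $\|g^{(i)}\|^2\le2\kappa^2t$.

**Step 2: a feasible comparator.** Let $\tilde H=\tilde T^\top\tilde T$, with $\tilde T$ from Lemma 1. Its blocks have the form (2) with $\tilde D_i$ in place of $D_i$, so $\tilde H_i\in\mathcal B_i$. Moreover,
$$\tilde H-H=T^\top(E+E^\top+E^\top E)T .$$
Using $Tx=\eta$ and (E3), we get
$$\|\tilde H-H\|\le3\kappa^2t^{-5},\qquad\|(\tilde H-H)x\|\le6\kappa t^{-4}.$$
Put $\tilde h_i=\operatorname{tr}(\tilde H_{ii})/t$. Then $\tilde H_i/\tilde h_i$ is feasible in Step 1 of the algorithm, and $\|\tilde H_ix/\tilde h_i-g^{(i)}/h_i\|\le C\kappa^3t^{-4}$. By optimality of $\hat B_i$,
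$$\|\hat B_ix\|^2\le\|g^{(i)}\|^2/h_i^2+1 .$$

**Step 3: the in-sample error.** Let $V=\hat B_i-H_i/h_i\in\mathcal V_i$. Then $\operatorname{tr}V_{(i)}=0$ and $\|V\|\le3\kappa^2$. By Step 2,
$$t\hat\tau_i-\frac{\|g^{(i)}\|^2}{h_i^2}=\|Vx\|^2+\frac2{h_i}\langle g^{(i)},Vx\rangle\le1. \tag{13}$$
By (E4),
$$|\langle g^{(i)},Vx\rangle|\le C\kappa^2\sqrt N\|Vx\|+C\kappa^3N .$$
Solving the resulting quadratic inequality gives $\|Vx\|\le C\kappa^2\sqrt N$. The quantity in (13) is therefore $O(\kappa^4N)$ in absolute value. Together with (E1) and the assumption on $t$, this gives
$$|h_i\hat\tau_i-1|\le C\kappa^2\sqrt{\ell/t}+C\kappa^6N/t\le C\kappa^3\sqrt{N/t}\le\tfrac12 .$$
In particular $1/\hat\tau_i\le2\kappa^2$. Hence
$$Z_i:=\Theta_i-H_i=\frac V{\hat\tau_i}+\Big(\frac1{h_i\hat\tau_i}-1\Big)H_i$$
lies in $\mathcal V_i$ and satisfies
$$\|Z_ix\|\le C\kappa^4\sqrt N,\qquad\|Z_i\|\le C\kappa^4. \tag{14}$$

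**Step 4: debiasing.** Write $\Theta_ix=g^{(i)}+Z_ix$, and let $Z_{ij}$ denote the blocks of $Z_i$. By (E4) and (14),
$$\begin{aligned}
\langle Z_ix,S^kg^{(j)}\rangle&=\langle Z_{ij},S^k\rangle+O(\kappa^6N),\\
\langle g^{(i)},S^kZ_jx\rangle&=\langle Z_{ji}^\top,S^k\rangle+O(\kappa^6N),\\
\langle Z_ix,S^kZ_jx\rangle&=O(\kappa^8N).
\end{aligned}$$
Since $\Theta_{ij}+\Theta_{ji}^\top=2H_{ij}+Z_{ij}+Z_{ji}^\top$, the terms linear in $Z$ cancel in $\hat J^{[k]}_{ij}$. With (4), we obtain
$$\hat J^{[k]}_{ij}=H^{[k]}_{ij}-Y^{[k]}_{ij}+O(\kappa^8N/t).$$
The first claim follows from (E1), because $\sum_kk^{-4}(k+1)^2<\infty$. The second follows from (E2), because the norm of an $n\times n$ matrix is at most $n$ times its largest entry in absolute value. ∎

### A.4 Proof of Lemma 4

Say that a sequence $\big(\int_0^1y^{k-1}f(y)\,dy\big)_{k\ge2}$ has *density* $f$, where $yf(y)$ is integrable. Thus $\Phi(\alpha)w$ has density $y^{-\alpha}F_{\alpha,w}$. The function $F_{\alpha,w}$ is analytic on $|y|<1$, and it vanishes identically only if $w=0$. We use three facts.

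- **(F1)** If the sequence is zero, then so is its density. This follows from the Weierstrass approximation theorem.
- **(F2)** Let $F,G$ be analytic on $|y|<1$. Suppose that on $(0,1)$ either $F\log y=G$, or $y^\theta F=G$ with $0<|\theta|<1$. Then $F=G=0$, since neither $\log y$ nor $y^\theta$ is meromorphic at $0$.
- **(F3)** Let $M_\theta$ be injective linear maps from $\mathbb R^4$ to sequences, with entries continuous in a parameter $\theta$ ranging over a compact set. Then there are $K_0$ and $c>0$, depending only on the family, such that $\|M_\theta b\|_*\ge c\|b\|$ whenever $K\ge K_0$. Indeed, each $M_\theta$ has an invertible $4\times4$ submatrix, which stays uniformly invertible near $\theta$. A finite subcover completes the argument.

**Step 1: away from the corners.** Fix $\lambda\in(0,1/2]$ and consider the compact set $|\alpha-\beta|\le1-\lambda$. Let $\Phi[\alpha,\beta]=(\Phi(\alpha)-\Phi(\beta))/(\alpha-\beta)$, extended by $\Phi'(\alpha)$ on the diagonal. We claim that the map
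$$(p,q)\in\mathbb R^2\times\mathbb R^2\mapsto\Phi(\beta)p+\Phi[\alpha,\beta]q$$
is injective.

For $\alpha\ne\beta$, put $q'=q/(\alpha-\beta)$. The image has density $y^{-\beta}F_{\beta,p-q'}+y^{-\alpha}F_{\alpha,q'}$. For $\alpha=\beta$, it has density
$$y^{-\alpha}\big(F_{\alpha,p}+\partial_\alpha F_{\alpha,q}-F_{\alpha,q}\log y\big).$$
In both cases, if the image is zero then (F1) and (F2) force $q=0$, and then $p=0$.

Apply (F3) with $p=w-w'$ and $q=(\alpha-\beta)w$. This gives
$$\|w-w'\|+|\alpha-\beta|\,\|w\|\le C_\lambda\mathcal E .$$
Taking $\lambda=1/2$ proves part 1. For any fixed absolute $\lambda$, the same inequality proves part 2 in the range $1/2<|\alpha-\beta|\le1-\lambda$.

**Step 2: near a corner.** Part 2 is symmetric, so assume $\alpha<\beta$ and $\mu:=\alpha+1-\beta<\lambda$. Write $\alpha=\theta\mu$ and $\beta=1-(1-\theta)\mu$ with $\theta\in[0,1]$.

The map $M_0(w,w')=\Phi(0)w-\Phi(1)w'$ produces the density
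$$w_1+w_2y-w_1'(1-y)^2/y-w_2'(1-y).$$
Its kernel is spanned by $b_0=(1,-1,0,1)$. Decompose $(w,w')=b+w_2'b_0$, so that $b\in\mathbb R^3\times\{0\}$ has third coordinate $w_1'$. Taylor expansion in $\mu$ gives, uniformly in $k$,
$$\Phi(\alpha)w-\Phi(\beta)w'=M_0b+\mu w_2'\,m_\theta+O\big(\mu\|b\|+\mu^2|w_2'|\big),$$
where
$$m_\theta=\theta\,\Phi'(0)(1,-1)^\top+(1-\theta)\,\Phi'(1)(0,1)^\top .$$

For every $\theta$, the density of $m_\theta$ is $-(1-y)\log y$ plus a function analytic on $|y|<1$. Multiplying densities by $y$ and using (F1) and (F2), we see that $(b,h)\mapsto M_0b+hm_\theta$ is injective on $(\mathbb R^3\times\{0\})\times\mathbb R$. By (F3),
$$\mathcal E\ge(c-C\mu)\big(\|b\|+\mu|w_2'|\big).$$
Choose $\lambda$ to be a sufficiently small absolute constant. Then $\|b\|\le C\mathcal E$. Finally, $|w_2'|\le\kappa|w_1'|\le\kappa\|b\|$, so $\|w\|+\|w'\|\le C\kappa\mathcal E$. ∎

### A.5 Completing the proof

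The condition $\kappa r_t\le c\nu\omega^2$ implies $t\ge\kappa^9(d+\ell)/c$. For small $c$, Lemma 3 therefore applies, and $K\ge20\log t\ge K_0$. We work on the event of Lemma 3. In setting (b), we intersect it with the event of Lemma 5 in Appendix D. The resulting event has probability at least $1-\delta$.

Let $v_0=\hat\sigma^{-2}$ in (a) and (b), and $v_0=1$ in (c). In all three settings, $\kappa_\star|v_0-1|\le Cr_t$ and $v_0\in[1/2,2]$.

Fix $i$ and write
$$\alpha=\alpha_{i,\star},\qquad\beta=\hat\alpha_i,\qquad w=\varsigma(\alpha)(1,-A_{ii})^\top,\qquad w'=\hat v_i\varsigma(\beta)(1,-\hat a_i)^\top .$$
By (3) and (7), $(H^{[k]}_{ii})_{k\ge2}=-\Phi(\alpha)w$.

The grid point nearest to $\alpha$, together with $a=A_{ii}$ and $v=v_0$, is feasible in Step 3. Its fitted sequence is within $C\kappa_\star(\epsilon+|v_0-1|)\le Cr_t$ of $-\Phi(\alpha)w$ in $\|\cdot\|_*$. Optimality, Lemma 3 and the triangle inequality give
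$$\|\Phi(\alpha)w-\Phi(\beta)w'\|_*\le Cr_t .$$

**Step 1: localization.** Suppose $|\alpha-\beta|>1/2$. Part 2 of Lemma 4 gives
$$\varsigma(\alpha)+\hat v_i\varsigma(\beta)\le C\kappa r_t\le Cc\,\nu\omega^2 .$$
In (c), the left side is at least $\omega$. In (a) and (b), the two orders lie on opposite sides of $1/2$ and $\hat v_i\ge1/2$, so the left side is at least $(1-|\alpha-\beta|)/4\ge\nu/4$. Both are impossible for small $c$. Hence $|\alpha-\beta|\le1/2$.

**Step 2: the local bound.** Part 1 of Lemma 4 now gives
$$|\hat v_i\varsigma(\beta)-\varsigma(\alpha)|+|\alpha-\beta|\,\varsigma(\alpha)\le Cr_t. \tag{15}$$
In (c), we have $\varsigma(\alpha)\ge\omega$, and the theorem follows.

In (a) and (b), $\hat v_i=v_0$, so (15) implies
$$|\alpha-\beta|\,\big(|\varsigma[\alpha,\beta]|+\varsigma(\alpha)\big)\le Cr_t,$$
where $\varsigma[\alpha,\beta]$ is the divided difference. The factor in parentheses is continuous on the compact set $|\alpha-\beta|\le1/2$. It is also positive there: $\varsigma(\alpha)$ vanishes only at $\alpha\in\{0,1\}$, and at those points $\varsigma[\alpha,\beta]\ne0$. It is therefore bounded below by an absolute constant, and $|\alpha-\beta|\le Cr_t$. ∎

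## Appendix B. Proof of Theorem 2

We first check that
$$|\hat\sigma^2-1|\le Cr_t/\omega^2\le1 .$$
In (a) and (b), this follows from the bound on $v_0$ in Appendix A.5. In (c), apply (15) with $i=1$. It gives $\hat v_1\varsigma(\beta)\ge\omega/2$ and $|\varsigma(\beta)-\varsigma(\alpha)|\le Cr_t/\omega$. Therefore
$$|\hat\sigma^2-1|=\frac{|\varsigma(\beta)-\hat v_1\varsigma(\beta)|}{\hat v_1\varsigma(\beta)}\le\frac{Cr_t}{\omega^2}.$$

Put $X=\hat A-A_\star$. Subtracting (3) at $k=1$ from the equation in Step 4 gives
$$\begin{aligned}X+X^\top\Psi(\hat{\boldsymbol\alpha},2)={}&A_\star^\top\big(\Psi(\boldsymbol\alpha_\star,2)-\Psi(\hat{\boldsymbol\alpha},2)\big)+\operatorname{diag}\big(\chi(\hat\alpha_i,1)-\chi(\alpha_{i,\star},1)\big)\\&-\hat\sigma^2(\hat J^{[1]}-H^{[1]})-(\hat\sigma^2-1)H^{[1]} .\end{aligned}$$
The left side has norm at least $\frac78\|X\|$. The functions
$$\psi(\alpha,2)=\frac{\alpha(\alpha-1)}2,\qquad\chi(\alpha,1)=-\frac{\alpha\,\Gamma(1+2\alpha)}{\Gamma(1+\alpha)\Gamma(2+\alpha)}$$
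are Lipschitz on $[0,1]$, where the second formula comes from (6). Also $\|H^{[1]}\|\le C\kappa_\star$. Hence
$$\|X\|\le C\kappa_\star\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty+C\|\hat J^{[1]}-H^{[1]}\|+C\kappa_\star r_t/\omega^2 .$$
Theorem 1 and Lemma 3 complete the proof. ∎

## Appendix C. Proof of Theorem 3

**A testing bound.** We use the standard change-of-measure argument. Suppose laws $\mathbb P_0,\dots,\mathbb P_M$ admit disjoint events $E_0,\dots,E_M$ with $\mathbb P_j(E_j)\ge1-\delta$. Then some $j\ge1$ has $\mathbb P_0(E_j)\le\delta/M$. For $\delta\le1/4$, the data-processing inequality gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge(1-\delta)\log\frac M\delta-\log2\ge\frac14\log\frac M\delta. \tag{16}$$
For two FOLTI systems with unit noise, $(T_0-T_j)T_j^{-1}$ is strictly lower triangular in time. Consequently,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\tfrac12\|(T_0-T_j)T_j^{-1}\|_F^2. \tag{17}$$

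**The hypotheses.** The base system has all orders equal to $1/2$ and $A=-I/2$. Its symbol is
$$P_0(z)=\Big(1+\sum_{k\ge2}\psi(\tfrac12,k)z^k\Big)I .$$
Since $\sum_{k\ge2}|\psi(\frac12,k)|=1/2$, we have $\|P_0(z)^{-1}\|\le2$ on the closed unit disc. We use two families of alternatives.

- For the orders, let $M=n$, and let alternative $j$ increase the $j$-th order by $h$.
- For the matrix, let $M=2^n$, and let alternative $j$ add $he_1b_j^\top$ to $A$. Here $0,b_1,\dots,b_M$ are $1/4$-separated points of the unit ball, which exist by a volume argument.

In both families take $h=c_1\sqrt{\log(M/\delta)/t}\le c_1$, with $c_1$ a small absolute constant.

The function $(1-z)^\alpha\log(1-z)$ is uniformly bounded for $|z|\le1$ and $\alpha\in[1/4,3/4]$. So in both families $\sup_{|z|\le1}\|P_j-P_0\|\le Ch\le1/4$, and every alternative lies in $\mathcal C$.

The norm of a block Toeplitz matrix is at most the supremum norm of its symbol. Thus $\|T_j^{-1}\|\le4$ and $\|T_0-T_j\|\le Ch$. Since $T_0-T_j$ has rank at most $t$, (17) gives
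$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le Ch^2t<\tfrac14\log(M/\delta).$$
Within each family, the parameters are $h/4$-separated. An estimator with error below $h/8$ with probability at least $1-\delta$ under every hypothesis would contradict (16). ∎

**Necessity of $\nu^{-2}$.** For $0<\nu\le1/2$, consider the scalar systems $(\alpha,a)=(\nu,-\nu)$ and $(1,-1)$. Their symbols are $1+\sum_{k\ge2}\psi(\nu,k)z^k$ and $1$. The first has modulus at least $\nu$ on the closed disc, so both are stable. By (1) and (17), the divergence of the second from the first is at most $t\nu^2$. By (16), estimating the order with error below $1/4$ under both systems requires $t\ge\log(1/\delta)/(4\nu^2)$.

## Appendix D. Auxiliary Lemma

**Lemma 5.** *Let the system be non-explosive with $\sigma=1$. Let $K$ be admissible and $t\ge C\kappa^6(d+\ell)$. With probability at least $1-\delta/2$, the estimate (5) satisfies*
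$$|\hat\sigma^2-1|\le C\big(\sqrt{\ell/t}+d/t\big).$$

*Proof.* Let $\mathcal L(\theta)$ be the sum of squares in (5), where $\theta=(\beta,a)$. The true parameter $\theta_\star$ of the first row is feasible, and $\mathcal L(\theta_\star)=\|\eta^{(1)}\|^2$. By (8), except with probability $\delta/4$,
$$|\mathcal L(\theta_\star)-t|\le C\sqrt{t\ell}\qquad\text{and}\qquad\|\eta\|\le2t .$$
On this event $\|x\|\le2t\mathcal G_t$. Since $\partial_\beta(I-S)^\beta=L(I-S)^\beta$ and $\|L\|\le t$, the function $\mathcal L$ is $(\kappa t\mathcal G_t)^C$-Lipschitz on the feasible set. Hence there is a deterministic net of at most $(\kappa t\mathcal G_t)^{Cn}$ points that approximates every value of $\mathcal L$ to within $1$.

For fixed $\theta$, the variable $\exp\big((\mathcal L(\theta_\star)-\mathcal L(\theta))/2\big)$ is the likelihood ratio obtained by replacing the parameters of the first row with $\theta$. It therefore has mean one. Markov's inequality and a union bound over the net give, except with further probability $\delta/4$,
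$$0\le\mathcal L(\theta_\star)-t\hat\sigma^2\le C\big(n\log(\kappa t\mathcal G_t)+\ell\big).$$

It remains to show that $n\log(\kappa t\mathcal G_t)\le Cd$. If $K\ge20\log(t\mathcal G_t)$, the left side is at most $nK\le d$, because $\kappa\le t$. Otherwise $K\ge20n\log(\kappa t)$, and Lemma 1 bounds the left side by $Cn^2\log^2(\kappa t)\le CK^2\le Cd$. ∎
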